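# A Sharp Dimension Threshold for Finite-Length Convergence to the Nearest Solution of Split Monotone Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial iteration of Huang Shuang and Lin Wang converges to the solution of a split monotone variational inclusion problem nearest to a given point. Its safeguard lets the inertia stay bounded away from zero only on trajectories of finite length. We determine when finite length can be guaranteed by any deterministic or randomized method that uses exact operator and resolvent evaluations in separable Hilbert spaces. In dimension at least three, every method that always converges to the nearest solution has, on some problem, almost surely infinite $p$-variation for all $1\le p<2$. The exponent $2$ is attainable. In the plane finite length is possible, and the infimum of the worst-case ratio of length to initial distance is $\sqrt2$. For two convex sets given by their projections, finite length is possible exactly up to dimension three. In infinite dimension, the variation lower bound holds even for methods that only converge weakly, almost surely, to some solution.

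**Mathematics Subject Classifications:** 47H05, 47J25, 65K15, 90C60

**Keywords:** Split monotone variational inclusion problem, Inertial method, Oracle lower bound, Finite length, $p$-variation

## 1 Introduction and preliminaries

Let $H_1\ne\{0\}$ and $H_2$ be separable real Hilbert spaces, linked by a bounded linear map $A:H_1\to H_2$. Suppose that $B_1,B_2$ are maximal monotone and that $f,g$ are $\beta$-inverse strongly monotone on $H_1,H_2$, respectively. After rescaling we take $\beta=1$. The split monotone variational inclusion problem (SMVIP) of Moudafi [1] asks for a point of

$$\Omega=\{x\in H_1:\ 0\in f(x)+B_1(x),\ \ 0\in g(Ax)+B_2(Ax)\}.\tag{1.1}$$

When $f=g=0$ and $B_1,B_2$ are normal cone operators, this is the split feasibility problem of Censor and Elfving [2].

Put $U=J_\lambda^{B_1}(I-\lambda f)$ and $T=J_\lambda^{B_2}(I-\lambda g)$, where $J^B_\lambda=(I+\lambda B)^{-1}$. Assume that $\Omega\neq\emptyset$, $0<\lambda<2$, $\gamma>0$ and $\gamma\|A\|^2<1$. Moudafi established weak convergence of

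$$x_{n+1}=U(I-\gamma A^*(I-T)A)x_n.\tag{1.2}$$

In 2020, Huang Shuang and Lin Wang [3] added inertia and an anchor $u$:

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)U(I-\gamma A^*(I-T)A)w_n.\end{cases}\tag{1.3}$$

Here $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_n-\alpha_{n-1}|<\infty$. The inertia is $\theta_n=\min\{\theta,\delta_n/\|x_n-x_{n-1}\|\}$, with $\theta,\delta_n>0$, $\delta_n=o(\alpha_n)$ and $\sum\delta_n<\infty$. They obtained strong convergence to the nearest solution $P_\Omega u$ and tested the method in $\mathbb R^2$.

Their rule forces

$$\sum_n\theta_n\|x_n-x_{n-1}\|<\infty.\tag{1.4}$$

So the inertia can stay bounded away from zero only if the trajectory has finite length. This raises a question. Can their conclusion be improved to convergence to $P_\Omega u$ *with finite length*, by better parameters or by a different method?

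Several results are known for particular methods. Jones, Ostrovskii and Rosenblatt [4] bounded the $2$-variation of linear ergodic averages, and Avigad and Rute [5] gave Banach space versions. Daniilidis, David, Durand-Cartagena and Lemenant [6] proved that bounded proximal sequences of convex functions have finite length in finite dimension, but these need not approach the nearest minimizer. Richtárik and Li [7] showed that length bounds for the ball-proximal method must grow with the dimension. Closest to our question are the examples of Torralba [8] and of Bolte and Pauwels [9], in which a planar Tikhonov path has infinite length. Lower bounds for general methods, such as that of Park and Ryu [10], concern the residual after a given number of evaluations.

In this paper we answer the question for all oracle methods at once. The answer is yes in dimensions one and two, and no from dimension three on. Thus a better method avoids the planar phenomenon of [8, 9], while in $\mathbb R^3$ no method does. We also find the optimal $p$-variation constant in every dimension. To our knowledge, the lower bounds for arbitrary methods and the planar method are new.

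We borrow the resisting oracle of Nemirovsky and Yudin [11], the zigzag geometry behind [8, 9], the shrinking faces of Friedman and Linial [12], and the shrinking projections of Takahashi, Takeuchi and Kubota [13]. Lemma 1.8 is related to Neumann's realization [14] of convex sets given by negative information as fixed point sets of computable maps. In his model equality cannot be tested. In ours a method can certify a solution by querying it, and we show that one spare dimension suffices to defeat such certificates.

Recall that, for a closed convex set $K$, a point $z\in K$ equals $P_Ku$ if and only if

$$\langle z-u,y-z\rangle\ge0,\quad\text{equivalently}\quad\|z-u\|^2+\|y-z\|^2\le\|y-u\|^2,\qquad\forall y\in K.\tag{1.5}$$

Translating $H_1$ by $u$ and $H_2$ by $Au$, we assume $u=0$ in all constructions and proofs.

**Definition 1.1.** The spaces, $A$ and $u$ are fixed and known. A *problem* is a quadruple $(f,B_1,g,B_2)$ as above with $\Omega\ne\emptyset$.

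A *method* starts at $x_0=u$. At step $n\ge1$ it selects one of $f,g,J^{B_1}_\lambda,J^{B_2}_\lambda$, with any $\lambda>0$, evaluates it exactly at a point of its choice, and outputs $x_n\in H_1$. In a deterministic method these choices are arbitrary functions of the answers received. In a randomized method they are measurable functions of those answers and of a random seed whose law does not depend on the problem.

A *nearest-point method* satisfies $x_n\to P_\Omega u$ in probability on every problem.

Memory and computation are unrestricted, and query points need not be outputs. Iteration (1.3) is a nearest-point method if each iterate is repeated while the next is computed.

**Definition 1.2.** For $p\ge1$, the *$p$-variation* of the outputs is

$$V_p=\sup_{n_0<n_1<\dots<n_m}\Big(\sum_{k=1}^m\|x_{n_k}-x_{n_{k-1}}\|^p\Big)^{1/p}.\tag{1.6}$$

In particular, $V_1=\sum_n\|x_n-x_{n-1}\|$ is the length.

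**Definition 1.3.** Let $E$ be a separable real Hilbert space. A *test function* is a Lipschitz convex function $h:E\to[0,\infty)$ whose zero set $Z(h)$ is nonempty. It defines problems of four *types*, in which all unmentioned operators are zero:

- **(a)** $H_1=E$ and $B_1=\partial h$, with $H_2$ and $A$ arbitrary;
- **(b)** $H_1=E$ and $f=I-J_1^{\partial h}$, with $H_2$ and $A$ arbitrary;
- **(c)** $H_1=E$, $H_2=E\times\mathbb R$, $Ax=(x,0)$ and $B_2=N_{\operatorname{epi}h}$;
- **(d)** $H_1=H_2=E\times\mathbb R$, $A=I$, $B_1=N_{\operatorname{epi}h}$ and $B_2=N_{E\times\{0\}}$.

In (b), $f$ is firmly nonexpansive, as required. Types (c) and (d) are split feasibility problems. Identifying $E$ with $E\times\{0\}$, we have $\Omega=Z(h)$ in each case.

Every evaluation can be obtained from one query to the continuous map

$$O_h(x,\lambda,t)=\big(J_\lambda^{\partial h}x,\ P_{\operatorname{epi}h}(x,t)\big),\qquad x\in E,\ \lambda>0,\ t\in\mathbb R.\tag{1.7}$$

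We therefore regard each step as one query to $O_h$. For a fixed method and type, $x_n[h]$ denotes the output on $h$. All runs use the same seed.

**Definition 1.4.** Consider a finite or infinite sequence of triples $(L_j,r_j,a_j)$, $j\ge1$, with $L_j\subset E$ nonempty, compact and convex, and $r_j,a_j>0$. Put $d_j=\operatorname{dist}(\cdot,L_j)$ and $\varphi_j=a_j(d_j-r_j)$. The sequence is a *chain* if consecutive triples satisfy

$$r_{j+1}\le r_j/2,\qquad \{d_{j+1}<3r_{j+1}\}\subset\{d_j<r_j\},\tag{1.8}$$

$$a_{j+1}\le a_j/2,\qquad\varphi_{j+1}\le\varphi_j\ \text{ on }\{d_j\ge2r_j\}.\tag{1.9}$$

A nonempty compact convex set *fits* a chain of length $m$ if it lies in $\{d_m<r_m\}$.

**Lemma 1.5.** *(i) If $L$ fits a finite chain, then $(L,r,a)$ can be appended for all sufficiently small $r,a>0$. In particular, every finite chain has an infinite continuation.*

*(ii) For an infinite chain, $h=\sup_j\varphi_j$ is a test function. If $L_j$ converges to a compact set $L$ in the Hausdorff metric, then $Z(h)=L$.*

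*Proof.* (i) Since $\max_Ld_m<r_m$, condition (1.8) holds for small $r$. Let $c=\max_{y\in L_m}\operatorname{dist}(y,L)$. On $\{d_m\ge2r_m\}$ we have

$$\varphi_m\ge \frac{a_m}{2}d_m,\qquad\operatorname{dist}(\cdot,L)\le d_m+c\le\Big(1+\frac c{2r_m}\Big)d_m.$$

Hence (1.9) holds for small $a$. The set $L_m$ itself always fits.

(ii) All $L_j$ lie in the bounded set $\{d_1<r_1\}$, so $\varphi_j\to0$ pointwise. Thus $h$ is finite, nonnegative, convex and $a_1$-Lipschitz. Its zero set is $\bigcap_j\{d_j\le r_j\}$. This is a decreasing intersection of nonempty bounded closed convex sets, so it is nonempty.

Suppose that $L_j\to L$. Since $r_j\to0$, we get $Z(h)\subset L$. Since $L_i\subset\{d_j\le r_j\}$ for $i\ge j$, we get $L\subset Z(h)$. ∎

**Lemma 1.6.** *Let $h,h'$ come from infinite chains with the same first $j$ triples, and put $\kappa=a_1\operatorname{diam}\{d_1<3r_1\}$. If*

$$d_j(x)\ge3r_j\quad\text{and}\quad(\lambda+|t|+\kappa)a_j<r_j,\tag{1.10}$$

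*then $O_h(x,\lambda,t)=O_{h'}(x,\lambda,t)$.*

*Proof.* By (1.8), the sets $\{d_i\ge2r_i\}$ increase with $i$. By (1.9), both $h$ and $h'$ therefore equal $\max_{i\le j}\varphi_i$ on the open set $\{d_j>2r_j\}$.

On the open set $W=\{d_j<3r_j\}$ we have $\varphi_i<0$ for $i<j$, so $h=\sup_{i\ge j}\varphi_i$ there. Hence subgradients of $h$ at points of $W$ have norm at most $a_j$. Also $h\le\kappa$ on $W$, because $W$ and $Z(h)$ lie in $\{d_1<3r_1\}$.

Let $y$ be either $J_\lambda^{\partial h}x$ or the $E$-component of $P_{\operatorname{epi}h}(x,t)$. Then $x-y\in\mu\,\partial h(y)$ for some $\mu\ge0$. In the first case $\mu=\lambda$. In the second, $\mu=0$ or $\mu=h(y)-t$, since the normals to $\operatorname{epi}h$ at $(y,h(y))$ are the vectors $\mu(v,-1)$ with $\mu\ge0$ and $v\in\partial h(y)$.

If $d_j(y)\le2r_j$, then $\|x-y\|\le(\lambda+|t|+\kappa)a_j<r_j$, which contradicts $d_j(x)\ge3r_j$. So $h=h'$ near $y$. Each component of $O_h(x,\lambda,t)$ is thus a local solution of the corresponding strictly convex minimization problem for $h'$, and hence its unique global solution. ∎

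The next lemma hides a flat solution set from the method.

**Lemma 1.7.** *Fix a method, a type and $\eta>0$. Let $K$ fit a chain of length $m$ and lie in a closed affine hyperplane with unit normal $e$. Then the chain has an infinite continuation, with function $h$, such that*

$$L_{m+n}=K+s_ne,\qquad s_0=0,\qquad|s_n-s_{n-1}|\le2^{-n}\eta\quad(n\ge1),$$

*and there is an event $G$ with $\Pr(G)\ge1-\eta$ having the following property. For every $n$, and every $h'$ whose chain shares its first $m+n$ triples with that of $h$, we have $x_n[h']=x_n[h]$ on $G$.*

*Proof.* We construct the triples together with decreasing events $G_n$. On $G_n$, the first $n$ answers will be the same for all infinite continuations of the first $m+n$ triples. Let $G_0$ be the whole probability space.

Suppose that step $n-1$ is complete. Choose any infinite continuation, and let $(\xi,\lambda,t)$ be the random $n$-th query made on it. On $G_{n-1}$ this query does not depend on the continuation.

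The set $K+s_{n-1}e$ fits the current chain, and so does $K+se$ for all $s$ near $s_{n-1}$. These translates are pairwise disjoint, so only countably many contain $\xi$ with positive probability. Choose $s_n$ with $|s_n-s_{n-1}|\le2^{-n}\eta$ such that $L=K+s_ne$ fits and $\Pr(\xi\in L)=0$.

Next choose $r$, and then $a$, so small that $(L,r,a)$ can be appended and

$$\Pr\big(\operatorname{dist}(\xi,L)<3r\big)\le2^{-n-1}\eta,\qquad\Pr\big((\lambda+|t|+\kappa)a\ge r\big)\le2^{-n-1}\eta.$$

Append this triple, and obtain $G_n$ by removing the two events from $G_{n-1}$. By Lemma 1.6, on $G_n$ the $n$-th answer is the same for all continuations. Finally, take $G=\bigcap_nG_n$. ∎

**Lemma 1.8.** *Fix a method and a type. Let $K_1$ be a nonempty compact convex subset of a closed affine hyperplane with unit normal $e$. Let $\eta_k>0$, $\sum\eta_k\le\eta$ and $n_0=0$. At stage $k=1,2,\dots$ we are supplied with a test function $h_k$ satisfying*

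$$Z(h_k)=K_k+\tau_ke,\qquad|\tau_k|\le\eta,\tag{1.11}$$

*after which we choose an integer $n_k>n_{k-1}$ and a nonempty compact convex set $K_{k+1}\subset K_k$. The functions $h_k$ can be supplied so that, whatever our choices, some test function $h$ satisfies*

$$Z(h)=\Big(\bigcap_kK_k\Big)+\tau e,\quad|\tau|\le\eta,\qquad\Pr\big(x_{n_k}[h]\ne x_{n_k}[h_k]\big)\le\eta_k\quad(k\ge1).\tag{1.12}$$

*Proof.* Start with the one-term chain $(K_1,1,1)$ and $t_0=0$. At stage $k$, the set $K_k+t_{k-1}e$ fits the current chain. Apply Lemma 1.7 to it with tolerance $\eta_k$, and supply the resulting function as $h_k$. Lemma 1.5 gives (1.11).

Once $n_k$ is chosen, keep only the first $n_k$ new triples. The last retained set is $K_k+t_ke$ with $|t_k-t_{k-1}|\le\eta_k$. Hence $K_{k+1}+t_ke$ fits the retained chain.

The retained triples of all stages form an infinite chain. Its sets converge in the Hausdorff metric to $(\bigcap_kK_k)+\tau e$, where $\tau=\lim t_k$. Its function $h$ satisfies (1.12) by Lemmas 1.5 and 1.7. ∎

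## 2 Main Results

**Theorem 2.1.** *Let $\dim E\ge3$ and fix one of the types (a)–(d). Suppose that a method satisfies $x_n\to P_\Omega u$ in probability on every problem of this type. Let*

$$\varepsilon_1\ge\varepsilon_2\ge\dots>0,\qquad\sum_k\varepsilon_k^2<R^2,\qquad R>0,\qquad0<\eta<1.$$

*Then there are a problem of this type with a unique solution $z$, where $\|z-u\|\le R$, and integers $0=n_0<n_1<\cdots$ such that*

$$\|x_{n_k}-x_{n_{k-1}}\|\ge\varepsilon_k\tag{2.1}$$

*holds for all $k$ with probability at least $1-\eta$, and for all large $k$ almost surely. In particular, on some problem with a unique solution, almost surely $V_p=\infty$ for all $1\le p<2$.*

*Proof.* Choose $c>1$ with $c^2\sum\varepsilon_k^2<R^2$, and put

$$b_k=c\varepsilon_k,\qquad\rho_k=(b_1^2+\dots+b_k^2)^{1/2},\qquad\psi_k=\arctan(b_{k+1}/\rho_k).$$

The angles $\psi_k\in(0,\pi/4]$ decrease to zero, and $\cos\psi_k=\rho_k/\rho_{k+1}$. In a two-dimensional subspace $\Pi\subset E$, define $v_0=0$ and

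$$v_k=\rho_k(\cos\sigma_k,\sin\sigma_k),\qquad\sigma_1=0,\qquad\sigma_{k+1}=\sigma_k+(-1)^{k+1}\psi_k.$$

Then $\|v_k-v_{k-1}\|=b_k$, and $v_k$ converges to a point $v_\infty$ with $\|v_\infty\|<R$. For $j>k$ the alternating series estimate gives $|\sigma_j-\sigma_k|\le\psi_k$. Therefore

$$\langle v_j,v_k\rangle\ge\rho_{k+1}\rho_k\cos\psi_k=\|v_k\|^2.$$

Let $K_k$ be the closed convex hull of $\{v_j:j\ge k\}$. These compact sets decrease to $\{v_\infty\}$. Since $\dim E\ge3$, there is a unit vector $e\perp\Pi$. By (1.5), the point of $K_k+se$ nearest to $0$ is $v_k+se$, for every $s$.

Apply Lemma 1.8 to these sets, with

$$0<\eta_k\le\tfrac12(c-1)\varepsilon_{k+1},\qquad\sum_k\eta_k\le\min\{\eta/2,\ R-\|v_\infty\|\}.$$

At stage $k$, the hypothesis gives $P_\Pi x_n[h_k]\to v_k$ in probability. Choose $n_k$ such that $\Pr(\|P_\Pi x_{n_k}[h_k]-v_k\|>\eta_k)\le\eta_k$. By (1.12), the final function $h$ has a single zero, of norm at most $R$, and

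$$\Pr\big(\|P_\Pi x_{n_k}[h]-v_k\|>\eta_k\big)\le2\eta_k.\tag{2.2}$$

Put $\eta_0=0$. Outside the events in (2.2) for $k-1$ and $k$, we have

$$\|x_{n_k}[h]-x_{n_{k-1}}[h]\|\ge b_k-\eta_k-\eta_{k-1}\ge\varepsilon_k.$$

The union bound and the Borel–Cantelli lemma give the two assertions about (2.1). For the last assertion, take $\varepsilon_k$ proportional to $1/(\sqrt k\log(k+1))$. ∎

The next theorem shows that neither the dimension three nor the exponent two can be improved.

**Theorem 2.2.** *Let $c_p$ be the infimum of all $c$ for which some nearest-point method satisfies $V_p\le c\operatorname{dist}(u,\Omega)$ almost surely on every problem. For every $H_2$, $A$ and $u$,*

$$c_p=\begin{cases}1,&\dim H_1=1\ \text{ or }\ p\ge2,\\ 2^{1/p-1/2},&\dim H_1=2\ \text{ and }\ 1\le p<2,\\ \infty,&\dim H_1\ge3\ \text{ and }\ 1\le p<2.\end{cases}\tag{2.3}$$

*Deterministic methods suffice for the upper bounds.*

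*Proof.* Write $z=P_\Omega0$ and $R=\|z\|$. The outputs of a nearest-point method have a subsequence converging to $z$ almost surely, so $c_p\ge1$. The third case is Theorem 2.1.

*Step 1: the first case.* Take $\lambda=1$. The maps $U,T$ are nonexpansive, and $\Omega=\{x:Ux=x,\ TAx=Ax\}$. Let $\{y_i\}$ be dense in $H_1$, with $y_1=0$. Finitely many evaluations determine

$$D_n=\{x:\ \|Uy_i-x\|\le\|y_i-x\|,\ \ \|TAy_i-Ax\|\le\|Ay_i-Ax\|\ \text{ for all }i\le n\}.$$

These sets are closed, convex and decreasing, and they contain $\Omega$. If $x$ lies in all of them, approximating $x$ by points $y_i$ gives $Ux=x$ and $TAx=Ax$. Thus $\bigcap_nD_n=\Omega$.

Put $q_0=0$ and $q_n=P_{D_n}0$. By (1.5),

$$\|q_m-q_n\|^2\le\|q_m\|^2-\|q_n\|^2\quad(m\ge n),\qquad\|q_n\|^2+\|z-q_n\|^2\le R^2.\tag{2.4}$$

So $\{q_n\}$ is Cauchy. Its limit lies in $\Omega$ and has norm at most $R$, hence equals $z$. Telescoping (2.4) shows that the method with outputs $q_n$ has $V_p\le V_2\le R$ for $p\ge2$. In dimension one $\{q_n\}$ is monotone, so $V_1=R$.

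*Step 2: a planar method.* Let $\dim H_1=2$. Fix $\varepsilon>0$ and numbers $\eta_j\in(0,1)$ with $7\sum_j\sqrt{\eta_j}\le\varepsilon$. If $q_1=0$, then $0\in\Omega$ because $y_1=0$, and the method stays at $0$. Otherwise put $r=\|q_1\|\in(0,R]$.

Let $I_n$ consist of those $y_i$, $i\le n$, with $Uy_i=y_i$ and $TAy_i=Ay_i$. This is a known subset of $\Omega$. In round $j$, the method increases $n$, by at least one, until one of the following tests is passed:

- **(T1)** some line through $q_n$ is within distance $\eta_jr$ of every $y\in D_n$ with $\|y-q_n\|\le r$;
- **(T2)** some $y\in I_n$ satisfies $\|y\|^2\le\|q_n\|^2+\eta_jr^2$.

It then outputs $z_j=q_n$. Until that moment it repeats its previous output.

Each round ends. Suppose first that $\Omega$ lies in a line $\ell$. The compact sets $D_n\cap\{\|y\|\le2R\}$ decrease to a subset of $\ell$, so they are eventually within $\eta_jr/2$ of $\ell$. The parallel line through $q_n$ then passes (T1). Otherwise $\Omega$ has interior points, so $\bigcup_nI_n$ is dense in $\Omega$. Since $\|q_n\|\to R$, test (T2) is eventually passed. In particular, $z_j\to z$.

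*Step 3: its variation.* We claim that

$$\|z_{j+1}-z_j\|+\|z-z_{j+1}\|\le\|z-z_j\|+7\sqrt{\eta_j}\,R.\tag{2.5}$$

If round $j$ ended with (T2), then $R^2-\|z_j\|^2\le\eta_jR^2$. By (2.4), each term on the left is at most $\sqrt{\eta_j}R$.

Suppose that it ended with (T1) at index $n$, for a line with unit direction $e$. Let $y\in\{z_{j+1},z\}$. Then $y\in D_n$ and $\|y-z_j\|\le R$. Applying (T1) to $z_j+(r/R)(y-z_j)$ shows that $y$ is within $\eta_jR$ of the line. Thus

$$z_{j+1}-z_j=se+\xi,\qquad z-z_{j+1}=te+\xi',$$

where $\xi,\xi'\perp e$, $\|\xi\|\le\eta_jR$ and $\|\xi'\|\le2\eta_jR$. Put $a=\langle z_j,e\rangle$. Applying (1.5) at $z_j$ and at $z_{j+1}$ gives

$$as\ge-\eta_jR^2,\qquad(a+s)t\ge-2\eta_jR^2.$$

If $st<0$, orient $e$ so that $s>0>t$. Then

$$s=(a+s)-a\le\eta_jR^2\Big(\frac2{|t|}+\frac1s\Big),$$

and so $\min\{s,|t|\}\le\sqrt{3\eta_j}\,R$. Whatever the signs, it follows that

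$$|s|+|t|\le|s+t|+2\sqrt{3\eta_j}\,R.$$

Since $|s+t|\le\|z-z_j\|$ and $3+2\sqrt3<7$, we obtain (2.5).

Summing (2.5) yields

$$\sum_{i\ge j}\|z_{i+1}-z_i\|\le\|z-z_j\|+\varepsilon R.$$

In (1.6) we may start at $0$ and discard repetitions. Let $z_j$ be the next selected output. The remaining increments have sum at most $\|z-z_j\|+\varepsilon R$. Hence, for $1\le p<2$, the inequalities of Minkowski and Hölder together with (2.4) give

$$V_p\le\sup_j\big(\|z_j\|^p+(\|z-z_j\|+\varepsilon R)^p\big)^{1/p}\le(2^{1/p-1/2}+\varepsilon)R.\tag{2.6}$$

*Step 4: the planar lower bound.* Given a nearest-point method and a small $\eta>0$, apply Lemma 1.8 with type (a), $e=(1,0)$, and

$$K_1=\{1\}\times[0,1],\qquad K_k=\{(1,1)\}\quad(k\ge2).$$

For $k=1,2$, choose $n_k$ so that $x_{n_k}[h_k]$ is within $\eta$ of $P_{Z(h_k)}0$ with probability at least $1-\eta$. With probability at least $1-3\eta$, the points $x_{n_1}[h]$ and $x_{n_2}[h]$ are then within $2\eta$ of $(1,0)$ and $(1,1)$, respectively. On that event $V_p\ge2^{1/p}(1-4\eta)$, whereas $R\le\sqrt2+\eta$. Letting $\eta\to0$ finishes the proof. ∎

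**Remark.** In dimension at least three, the square cannot be improved by any unbounded factor. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\limsup_{t\downarrow0}\Phi(t)/t^2=\infty$. Choose $t_j\downarrow0$ with $t_j^2\le2^{-j}$ and $\Phi(t_j)\ge2^jt_j^2$. Form $\{\varepsilon_k\}$ by repeating each $t_j$ exactly $\lceil2^{-j}t_j^{-2}\rceil$ times. For any nearest-point method, Theorem 2.1 then gives a problem with $\sum_k\Phi(\|x_{n_k}-x_{n_{k-1}}\|)=\infty$ almost surely.

We next drop the requirement that the limit be the nearest solution.

**Theorem 2.3.** *Let $\dim E=\infty$ and fix one of the types (a)–(d). Suppose that, on every problem of this type, the outputs of a method almost surely converge weakly to some point of $\Omega$. Then, on some problem of this type with a unique solution, almost surely $V_p=\infty$ for all $1\le p<2$.*

*Proof.* Put $\varepsilon_k=1/(\sqrt k\log(k+1))$. Take an orthonormal family consisting of $e$ and vectors $e_{k,i}$, where $k\ge1$ and $1\le i\le2^k$. Let $P_k$ be the orthogonal projection onto $\operatorname{span}_i\{e_{k,i}\}$, and let $S_k$ be the simplex with vertices $3\varepsilon_ke_{k,i}$. Distinct vertices of $S_k$ are more than $4\varepsilon_k$ apart.

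Apply Lemma 1.8 with $\eta_k=2^{-k}$ and

$$K_k=v_1+\dots+v_{k-1}+\Big\{\sum_{j\ge k}y_j:\ y_j\in S_j\Big\},$$

where $v_j$ is a vertex of $S_j$ chosen at stage $j$. These sets are convex, decreasing and orthogonal to $e$. Since $\sum\varepsilon_k^2<\infty$, they are compact and their intersection is a single point.

Take $n_1=1$. For $k\ge2$, weak convergence and (1.11) give $P_{k-1}x_n[h_k]\to v_{k-1}$ almost surely. Choose $n_k$ with

$$\Pr\big(\|P_{k-1}x_{n_k}[h_k]-v_{k-1}\|>\varepsilon_{k-1}\big)\le2^{-k}.$$

A point is within $2\varepsilon_k$ of at most one of the $2^k$ vertices of $S_k$. So at each stage $k\ge1$ we can then choose $v_k$ with

$$\Pr\big(\|P_kx_{n_k}[h_k]-v_k\|\le2\varepsilon_k\big)\le2^{-k}.$$

By (1.12) and the Borel–Cantelli lemma, the run on $h$ almost surely satisfies, for all large $k$,

$$\|x_{n_{k+1}}-x_{n_k}\|\ge\|P_kx_{n_k}-v_k\|-\|P_kx_{n_{k+1}}-v_k\|\ge\varepsilon_k.$$

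Since $\sum\varepsilon_k^p=\infty$ for $p<2$, the result follows. ∎

Infinite dimension is necessary here. To see this we use the nested chasing theorem of Bubeck, Klartag, Lee, Li and Sellke [15] in the following form. Given a decreasing sequence of convex bodies in a Euclidean ball of radius $\rho$ in $\mathbb R^N$, $N\ge2$, one can select a point of each online, starting from the centre, with total movement $O(\rho\sqrt{N\log N})$.

**Proposition 2.4.** *Let $H_1=\mathbb R^N$, $N\ge2$. Among deterministic methods that converge to some solution on every problem, the infimum of the constants $c$ in $V_1\le c\operatorname{dist}(u,\Omega)$ lies between $\sqrt N$ and $O(\sqrt{N\log N})$.*

*Proof.* For the upper bound, use $D_n$, $q_n$, $r$ and $R$ from the proof of Theorem 2.2, staying at $0$ if $q_1=0$. Let $\rho_n<2R$ be the least number $2^ir$, $i\ge0$, that is at least $\|q_n\|$. Apply [15] to the bodies

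$$\{x:\ \operatorname{dist}(x,D_n)\le2^{-n},\ \|x\|\le\rho_n\},$$

restarting from $0$ whenever $\rho_n$ changes. The distinct radii sum to at most $4R$, so $V_1=O(R\sqrt{N\log N})$. The outputs therefore converge, and their limit lies in $\bigcap_nD_n=\Omega$.

For the lower bound, apply Lemma 1.8 with type (a), a small $\eta$, and $K_1=\{1\}\times[-1,1]^{N-1}$. At stage $k$, choose $n_k$ with $\operatorname{dist}(x_{n_k}[h_k],K_k)\le2\eta$. If $k<N$, obtain $K_{k+1}$ by fixing coordinate $k+1$ at whichever of $\pm1$ is farther from that coordinate of $x_{n_k}[h_k]$, breaking ties arbitrarily. Keep $K_k=K_N$ afterwards.

Since the method is deterministic, $x_{n_k}[h]=x_{n_k}[h_k]$. Thus $V_1\ge N(1-2\eta)$ on $h$, while $R\le\sqrt N+\eta$. Let $\eta\to0$. ∎

We now return to the safeguard of [3].

**Corollary 2.5.** *Let $\dim H_1\ge3$. For every choice of parameters and starting points in (1.3) satisfying the conditions of Section 1, there is a problem with a unique solution on which the trajectory has infinite length and $\liminf_n\theta_n=0$. The same holds almost surely for any nearest-point method equipped with coefficients $\theta_n\ge0$ that satisfy (1.4) almost surely on every problem.*

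*Proof.* Take the problem of type (a) given by Theorem 2.1. Its trajectory has infinite length, so (1.4) excludes $\liminf_n\theta_n>0$. ∎

**Remark.** On that problem, Moudafi's iteration (1.2) is the proximal point algorithm for $h$. In finite dimension it has finite length by [6]. Thus the guarantee of selecting the nearest solution costs infinite length even on a problem with only one solution.

If $f=g=0$, $A=I$, $B_1=N_C$ and $B_2=N_Q$, the task is to find the point of $C\cap Q$ nearest to $u$ using $P_C$ and $P_Q$. For this special case the threshold is one dimension higher.

**Corollary 2.6.** *Consider pairs of closed convex sets $C,Q\subset\mathbb R^N$ with $C\cap Q\ne\emptyset$. A method that converges in probability to $P_{C\cap Q}u$, with almost surely finite length, on every such pair exists if and only if $N\le3$.*

*Proof.* For $N\ge4$, use Theorem 2.1 with type (d). For $N\le2$, use Theorem 2.2.

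Let $N=3$. Run the method of Step 2 with

$$I_n=\operatorname{conv}\{P_Cy_i:i\le n\}\cap\operatorname{conv}\{P_Qy_i:i\le n\}\subset\Omega.$$

Step 3 is valid in every finite dimension, and so is termination when $\Omega$ lies in a line. It remains to show that $\bigcup_nI_n$ is dense in $\Omega$ when $\dim\Omega\ge2$.

Let $y$ be a relative interior point of $\Omega$. If $y\in\operatorname{int}C$, it is a convex combination of finitely many points $y_i\in C$. Otherwise $C$ has a supporting plane at $y$, with outer normal $v$. This plane contains $\Omega$, so $\Omega$ contains a relatively open disc $\Delta$ of the plane centred at $y$.

The points $w+tv$, with $w\in\Delta$ and $t>0$, form an open subset of $\mathbb R^3$, and $P_C(w+tv)=w$. Hence the points $P_Cy_i$ include a dense subset of $\Delta$, and $y$ is again a convex combination of finitely many of them. The same argument applies to $Q$, so $y\in I_n$ for large $n$. ∎

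The restriction on $A$ matters. By Theorem 2.1 with type (c), finite length cannot be guaranteed for split feasibility problems with the standard embedding $A:\mathbb R^3\to\mathbb R^4$.

## 3 Numerical examples

We illustrate the gap between $\mathbb R^2$ and $\mathbb R^3$. The values below come from closed formulas, and no simulation is involved.

**Example 3.1.** In the construction of Theorem 2.1, take $E=\mathbb R^3$, $u=0$, $b_k=1/k$ and $\sum\eta_k\le\eta$. Then $v_1=(1,0)$, $v_2=(1,1/2)$ and $\|v_\infty\|=\pi/\sqrt6$.

For every nearest-point method we obtain a problem whose solution has norm at most $\pi/\sqrt6+\eta$. By (2.2), with probability at least $1-2\eta$, the length travelled by time $n_k$ is at least $\sum_{j\le k}1/j-2\eta$ for every $k$. Table 1 lists the limiting values as $\eta\to0$.

**Table 1.**

| Stage $k$ | Distance $\rho_k$ from the anchor | Forced length |
|---|---|---|
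| $1$ | 1.0000 | 1.0000 |
| $2$ | 1.1180 | 1.5000 |
| $3$ | 1.1667 | 1.8333 |
| $10$ | 1.2449 | 2.9290 |
| $10^2$ | 1.2787 | 5.1874 |
| $10^3$ | 1.2822 | 7.4855 |
| $10^6$ | 1.2825 | 14.3927 |

**Remark 3.2.** In the plane, at initial distance $\pi/\sqrt6$, the length bound (2.6) can be made arbitrarily close to $\pi/\sqrt3\approx1.8138$. In $\mathbb R^3$, three stages already force more than this. These results concern the geometry of trajectories. The hard problem and the times $n_k$ depend on the method, and we claim no bound on the number of evaluations used by the planar method.
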